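\documentclass[aps,pra,twocolumn,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\def\Tr{\operatorname{Tr}}
\def\PPT{\operatorname{PPT}}
\def\pot{\operatorname{pot}}
\def\sq{\operatorname{sq}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\op}[2]{|#1\rangle\!\langle #2|}

\begin{document}

\title{Unbounded activation of secret key and potential capacities of bipartite~quantum~interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two parties coupled by a bipartite quantum interaction can use it, together with local operations and classical communication (LOCC), to generate entanglement and secret key. In this work, we ask how much one finite-dimensional interaction can add to the LOCC-assisted capacities of another. For secret key there is no limit. Given any interaction that can create entanglement, however weakly, we construct a sequence of partner interactions whose own secret-key-agreement capacities are positive but tend to zero, while the capacity of the pair tends to infinity, almost linearly in the number of qubits of the partner. Hence dephasing one qubit per use can destroy an arbitrarily large key capacity, and every finite subadditive upper bound on this capacity is loose by an unbounded amount. For entanglement generation, the largest possible increase is finite, and we determine it for every interaction. It equals the worst-case asymptotic entanglement cost of reproducing the action of the interaction on a known state, with errors measured on single-copy marginals. Finally, we construct interactions whose bidirectional max-Rains information grows linearly in the number of qubits while their bidirectional max-relative entropy of entanglement tends to zero. This disproves a conjecture of Das, B\"auml, and Wilde.
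\end{abstract}

\maketitle

\section{Introduction}

When two quantum systems interact with each other and with a bath, their evolution is a quantum channel $\mc{N}_{A'B'\to AB}$. If Alice controls $A'$ and $A$ while Bob controls $B'$ and $B$, then $\mc{N}$ is called a bidirectional channel \cite{BHLS03,CLL06}. Examples include a noisy gate between two processors, a source of bipartite states, a communication line, and a relay that measures signals from both parties.

Two numbers summarize the value of such an interaction when local operations and classical communication (LOCC) are free. The quantum capacity $Q(\mc{N})$ is the largest rate at which it yields ebits. The secret-key-agreement capacity $P(\mc{N})$ is the largest rate at which it yields key that is secret from the holder of the bath. For unitary interactions, $Q$ was determined in \cite{BHLS03} and shown to be additive. For general interactions, Das, B\"auml, and Wilde \cite{DBW17} obtained strong converse bounds from the bidirectional max-Rains information $R^{2\to2}_{\max}$ and the bidirectional max-relative entropy of entanglement $E^{2\to2}_{\max}$. They conjectured that the first quantity never exceeds the second. Their method, amortization, limits the entanglement added by each channel use, and it has since become part of the resource theory of bipartite channels \cite{BDWW19,GS21}.

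This approach assigns each interaction a value that does not depend on what else is available. It is thus pertinent to ask whether the capacities behave in the same way. Following Winter and Yang \cite{WY16}, we call the most that $\mc{N}$ can add to the capacity of another interaction its \emph{potential capacity}.

Much is known about this question for point-to-point channels without classical assistance. The quantum capacity can be superactivated \cite{SY08}. The private capacity is not additive \cite{LWZG09,SS09}, and recent work obtains private communication from channels of zero private capacity \cite{ZW26}. These effects are nevertheless limited by the size of the added channel: a channel with $d$-dimensional input raises either capacity by at most $\log_2 d$ \cite{WY16}. In the LOCC setting, bound entanglement can be activated \cite{HHH99}, and every entangled state improves the teleportation fidelity of some other state \cite{Mas06}. The two-way assisted capacities of point-to-point channels have recently been reduced to distillation from states \cite{TW26}. We are not aware of an earlier determination of the potential capacities of bidirectional channels.

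In this paper, we establish three results, all for finite-dimensional interactions.

First, \emph{every entangling interaction has infinite potential secret-key-agreement capacity} (Theorem~\ref{thm:key}). Fix any $\mc{N}$ with an entangled Choi state. It may be a noiseless qubit channel, or a source of barely entangled states. For all $\varepsilon,L>0$ there is an interaction $\mc{M}$ with
\begin{equation}\label{eq:intro}
P(\mc{M})\le\varepsilon,\qquad P(\mc{N}\otimes\mc{M})\ge L .
\end{equation}
The bound on $P(\mc{M})$ is a strong converse bound, and $L$ can be almost as large as the dimension of $\mc{M}$ permits. For states and point-to-point channels $\mc{N}$, this gives a dichotomy: the potential capacity is zero or infinite.

Second, \emph{the potential quantum capacity of every interaction equals an entanglement cost} (Theorem~\ref{thm:ent}). The cost is that of converting copies of $\rho$ into copies of $\mc{N}(\rho)$ at the level of single-copy marginals, maximized over $\rho$. An interaction is therefore additive with all others exactly when its capacity equals this cost.

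Third, the conjecture of \cite{DBW17} is false, by a margin proportional to the number of qubits (Theorem~\ref{thm:rains}).

All three results use interactions that test their joint input and pay out a fixed state when the test succeeds. For \eqref{eq:intro}, the test asks for the entanglement that $\mc{N}$ supplies, and the payment is a large amount of key. The difficulty is that the payment is itself entangled, so Alice and Bob might reinvest it to pass later tests. We prevent this by paying with states whose partial transpose is almost separable. These states, and the use of partial transposition to limit what LOCC can do with them, come from \cite{HPHH08,BCHW15}, where the latter work concerns key repeaters.

The paper is organized as follows. Section~\ref{sec:prelim} fixes notation and recalls known facts. Section~\ref{sec:test} introduces the testing interactions. Sections~\ref{sec:key} and~\ref{sec:ent} treat secret key and entanglement, respectively. Section~\ref{sec:rains} compares the two bounds of \cite{DBW17}, and Section~\ref{sec:dis} states what remains open.

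\section{Preliminaries}\label{sec:prelim}

We begin with the definitions and the published results on which the proofs rely.

\subsection{States, channels, and partial transpose}

All systems are finite-dimensional, logarithms are base two, and $h_2$ is the binary entropy. Distances between states are normalized trace distances. We write $\Phi_K$ for the maximally entangled state of Schmidt rank $K$, and $\Phi\coloneqq\Phi_2$ for an ebit. A \emph{pair} is a system with one part held by Alice and one by Bob. Separability always refers to the cut between them.

A channel is \emph{separable} if it is a sum of tensor products of completely positive maps. Every LOCC channel is separable. The Choi state of $\mc{N}_{A'B'\to AB}$ is its output when each party inputs half of a local maximally entangled state. We call $\mc{N}$ \emph{entangling} if its Choi state is entangled, which is equivalent to $\mc{N}$ not being separable \cite{CDKL01}. We regard a state as a channel with trivial inputs. The \emph{local dimension} of $\mc{N}$ is the largest of $|A'|,|B'|,|A|,|B|$.

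We denote by $X^\Gamma$ the transpose of $X$ on all of Bob's systems. A state $\rho$ is PPT if $\rho^\Gamma\ge0$. For a channel $\mc{L}$, let $\mc{L}^\Gamma(X)\coloneqq\mc{L}(X^\Gamma)^\Gamma$. We call $\mc{L}$ completely PPT-preserving if $\mc{L}^\Gamma$ is a channel. If $\mc{L}$ is separable, then $\mc{L}^\Gamma$ is a separable channel, obtained by conjugating Bob's Kraus operators.

\subsection{Assisted capacities and potential capacities}

We use the protocols of \cite{DBW17}. Alice and Bob start from a separable state and call $\mc{N}$ $n$ times, applying an LOCC channel after each call. In an $(n,K,\varepsilon)$ protocol for entanglement generation, the final state has fidelity at least $1-\varepsilon$ with $\Phi_K$.

For secret key agreement, the eavesdropper receives the environment of every call and a copy of all classical messages. Alice and Bob keep whatever they would discard locally as shield systems. The maps between calls are then still separable channels. In an $(n,K,\varepsilon)$ protocol, the final state, shields included, has fidelity at least $1-\varepsilon$ with a private state of key dimension $K$ \cite{HHHO09}.

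The capacities $Q(\mc{N})$ and $P(\mc{N})$ are the suprema of the rates $\frac1n\log K$ achievable with vanishing error. The strong converse capacity $\widetilde P(\mc{N})$ is the infimum of the rates above which the fidelity must tend to zero. The capacity $Q_{\PPT}(\mc{N})$ allows completely PPT-preserving channels in place of LOCC. None of these increases when a channel is replaced by one that it simulates with LOCC. The main bounds of \cite{DBW17} are
\begin{align}
Q(\mc{N})\le P(\mc{N})\le\widetilde P(\mc{N})&\le E^{2\to2}_{\max}(\mc{N}),\label{eq:dbw1}\\
Q_{\PPT}(\mc{N})&\le R^{2\to2}_{\max}(\mc{N}).\label{eq:dbw2}
\end{align}
Here $E^{2\to2}_{\max}(\mc{N})$ is the supremum of $E_{\max}$ of the output over product inputs with local reference systems, and $E_{\max}(\omega)$ is the minimum of $\log\Tr S$ over separable operators $S\ge\omega$. The quantity $R^{2\to2}_{\max}$ is defined by a semi-definite program, and we need only its property \eqref{eq:dbw2}.

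\begin{definition}[Potential capacities]
The potential capacities of a bidirectional channel $\mc{N}$ are
\begin{align}
Q_{\pot}(\mc{N})&\coloneqq\sup_{\mc{M}}\left[Q(\mc{N}\otimes\mc{M})-Q(\mc{M})\right],\\
P_{\pot}(\mc{N})&\coloneqq\sup_{\mc{M}}\left[P(\mc{N}\otimes\mc{M})-P(\mc{M})\right],
\end{align}
where $\mc{M}$ ranges over all finite-dimensional bidirectional channels.
\end{definition}

\subsection{Privacy test, distillation, and collision divergence}

We use the following facts.

(i) To every private state of key dimension $K$ there corresponds a projector $\Pi$, its privacy test. A state with fidelity at least $1-\varepsilon$ to the private state passes this test with probability at least $1-\varepsilon$. A separable state passes with probability at most $1/K$ \cite{HHHO09,WTB17}.

(ii) From copies of $\omega_{AB}$, one can distill ebits at the rate $I(A\rangle B)_\omega\coloneqq-S(A|B)_\omega$. If local measurements give outcomes $X$ and $Y$, and $E$ purifies $\omega$, then one can distill key at the rate $I(X;Y)-I(X;E)$ \cite{DW05}.

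(iii) There is a separable state $\varsigma_K$ with $\Phi_K\le K\varsigma_K$. A state whose fidelity with $\Phi_K$ exceeds $1/K$ has positive distillable entanglement \cite{HH99}.

(iv) For positive semi-definite $\rho,\sigma$ with the support of $\rho$ inside that of $\sigma$, let
\begin{equation}
\chi(\rho\Vert\sigma)\coloneqq\Tr\{(\sigma^{-1/4}\rho\,\sigma^{-1/4})^2\}.
\end{equation}
This quantity is multiplicative under tensor products and additive under direct sums. It does not increase when a channel acts on both arguments \cite{FL13}. For numbers, $\chi(a\Vert b)=a^2/b$.

\section{Interactions that test their inputs}\label{sec:test}

In this section, we define the channels used in Sections~\ref{sec:key} and~\ref{sec:rains}. They rest on the known fact that local measurements distinguish many copies of an entangled state from all separable states \cite{Pia09,BS10}. We include the short proof.

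\begin{lemma}\label{lem:test}
Let $\rho_0$ be an entangled state. There is $\beta>0$ such that, for every $m$, there is a test on $m$ pairs with the following properties, where $q\coloneqq2^{-\beta m}$. It consists of local measurements followed by a decision based on their outcomes. It accepts $\rho_0^{\otimes m}$ with probability at least $1-q$, and it accepts every separable state with probability at most $q$.
\end{lemma}

\begin{proof}
Choose a Hermitian operator $w$ with $\Tr w\rho_0>0$ and $\Tr w\varsigma\le0$ for all separable $\varsigma$. Expand it as $w=\sum_{x,y}w_{xy}E_x\otimes F_y$, where $\{E_x\}$ and $\{F_y\}$ are informationally complete local measurements. Rescale so that $|w_{xy}|\le1$, and write $\Tr w\rho_0=2\mu$. The test measures each pair and accepts if the mean of the $m$ scores $w_{xy}$ is at least $\mu$.

On $\rho_0^{\otimes m}$, the scores are independent with mean $2\mu$. On a separable input, each pair remains separable when conditioned on the earlier outcomes, so each score has conditional mean at most zero. By the Azuma--Hoeffding inequality, both error probabilities are at most $e^{-m\mu^2/2}$.
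\end{proof}

\begin{definition}[Exchange channel]\label{def:exchange}
Fix a test as in Lemma~\ref{lem:test} and a bipartite state $g$. The exchange channel $\mc{M}_g$ applies the test to its $m$ input pairs and discards them. It outputs to both parties a classical flag, equal to $1$ if the test accepts and $0$ otherwise. It also outputs the state $g$ if the test accepts, and a fixed product basis state otherwise.
\end{definition}

If $g$ is separable, then $\mc{M}_g$ is an LOCC channel. If $g$ is PPT, then $\mc{M}_g^\Gamma$ is again a channel of the same form: Bob's measurement operators are transposed, and the payment is $g^\Gamma$. Partial transposition preserves separability, so the transposed test also accepts separable states with probability at most $q$.

\section{Secret key distillation from a pair of bipartite interactions}\label{sec:key}

In this section, we choose the payment $g$ and prove that $\mc{M}_g$ alone yields almost no key under any adaptive protocol. We then add an entangling interaction.

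\subsection{A key state with almost separable partial transpose}

The following state is taken from \cite{HPHH08,BCHW15}. Each party holds a key qubit and a $d$-dimensional shield. Let $(u_{ij})$ be the $d\times d$ unitary Fourier matrix, and define on the two shields
\begin{equation}
W\coloneqq\sqrt d\sum_{i,j}u_{ij}\op{ij}{ji},\qquad
V\coloneqq\sum_{i,j}u_{ij}\op{ii}{jj}.
\end{equation}
Then $W$ is unitary and $W^\Gamma=\sqrt d\,V$. Also, $V^\dagger V=VV^\dagger=\Pi_0\coloneqq\sum_i\op{ii}{ii}$. Set $p\coloneqq1/(\sqrt d+1)$ and
\begin{align}
\sigma&\coloneqq\frac{1-p}{2d^2}\,(\op{00}{00}+\op{11}{11})\otimes I\nonumber\\
&\quad+\frac{p}{2d}\,(\op{01}{01}+\op{10}{10})\otimes\Pi_0,\\
\gamma&\coloneqq\sigma+\frac{1-p}{2d^2}\,(\op{00}{11}\otimes W+\op{11}{00}\otimes W^\dagger).
\end{align}
The state $\sigma$ is diagonal in a product basis. Hence it is separable, and $\sigma^\Gamma=\sigma$.

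\begin{lemma}\label{lem:state}
Both $\gamma$ and $\gamma^\Gamma$ are states, both are at most $2\sigma$, and
\begin{equation}\label{eq:chi}
\chi(\gamma^\Gamma\Vert\sigma)=1+p .
\end{equation}
The distillable key of $\gamma$ is at least $1-h_2(p)-p$.
\end{lemma}

\begin{proof}
Call the subspace in which the key qubits agree the even sector, and its complement the odd sector. The state $\sigma$ has weight $1-p$ in the even sector and $p$ in the odd sector. Within each sector it is proportional to a projector.

In the odd sector, $\gamma$ equals $\sigma$. In the even sector, since $W$ is unitary, $\gamma$ equals $2\sigma$ on half of the support of $\sigma$ and vanishes on the other half. Because $(1-p)/\sqrt d=p$, we have
\begin{equation}
\gamma^\Gamma=\sigma+\frac{p}{2d}\,(\op{01}{10}\otimes V+\op{10}{01}\otimes V^\dagger).
\end{equation}
Thus the same description holds for $\gamma^\Gamma$ with the sectors interchanged. This proves positivity and the bound $2\sigma$, and it gives $\chi(\gamma^\Gamma\Vert\sigma)=(1-p)+2p$.

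Now measure the key qubits, with outcomes $X$ and $Y$. Then $I(X;Y)=1-h_2(p)$. The state $\gamma$ is block diagonal in the sectors, so a purifying system $E$ determines the sector, and $X$ is uniform in each. In the even sector, $\gamma$ is a private state and $X$ is independent of $E$. Hence $I(X;E)\le p$, and fact (ii) applies.
\end{proof}

\subsection{Strong converse rate for the exchange channel}

For the rest of this section, let $\ell$ be a positive integer, and take
\begin{equation}\label{eq:choice}
d=\ell^2,\qquad p=\frac1{\ell+1},\qquad g=\gamma^{\otimes\ell}.
\end{equation}
A payment contains about $\ell$ bits of key. The next proposition is our main technical step. It shows that, even with all earlier payments at their disposal, Alice and Bob pass the test at most a constant factor more often than the bound $q$ for separable inputs.

\begin{proposition}\label{prop:count}
Consider any protocol that starts from a separable state and interleaves $n$ calls of $\mc{M}_g$ with separable channels. Let $f\in\{0,1\}^n$ be the string of flags and $|f|$ the number of acceptances. Then
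\begin{equation}
\Pr\{|f|>9qn\}\le2^{-qn}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\pi(f)$ be the distribution of the flags. We compare two auxiliary protocols.

The first is the \emph{transposed protocol}. We partially transpose the initial state and replace every channel $\mc{L}$, including $\mc{M}_g$, by $\mc{L}^\Gamma$. All these maps are channels, and those between the calls are separable. For each string of flags, the unnormalized state is the partial transpose of the original one, and so it has the same trace. The flags therefore still have distribution $\pi$. The payment, however, is now $g^\Gamma$.

The second is obtained from the transposed protocol by replacing each payment $g^\Gamma$ with $\sigma^{\otimes\ell}$. Let $\pi'$ be its flag distribution. In this protocol, the state conditioned on any earlier flags is separable. Every test thus accepts with conditional probability at most $q$, and
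\begin{equation}\label{eq:moment}
\sum_f\pi'(f)\,12^{|f|}\le(1+11q)^n .
\end{equation}

At any stage, let $\rho_f$ and $\rho'_f$ be the unnormalized states of the two auxiliary protocols for the flags $f$ produced so far. Since $\gamma^\Gamma\le2\sigma$, the support of $\rho_f$ lies in that of $\rho'_f$. Define
\begin{equation}
Z\coloneqq\sum_f3^{-|f|}\,\chi(\rho_f\Vert\rho'_f).
\end{equation}
Initially $Z=1$, and we claim that $Z$ never increases. A channel between calls acts in the same way in both protocols, so it cannot increase any term. The test splits each term into an accepting and a rejecting term. By data processing and additivity under direct sums, the sum of their two values of $\chi$ is at most the original value. The rejecting term keeps its weight, and the same state is appended to both of its arguments. In the accepting term, the weight is divided by $3$, while appending the payments multiplies $\chi$ by
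\begin{equation}
\chi(g^\Gamma\Vert\sigma^{\otimes\ell})=(1+p)^\ell\le e^{p\ell}<3 .
\end{equation}
This proves the claim. Taking traces at the end gives
\begin{equation}\label{eq:weighted}
\sum_f3^{-|f|}\,\frac{\pi(f)^2}{\pi'(f)}\le1,
\end{equation}
where strings with $\pi'(f)=0$ also have $\pi(f)=0$ and are omitted.

The Cauchy--Schwarz inequality, with \eqref{eq:moment} and \eqref{eq:weighted}, now yields
\begin{equation}
\sum_f\pi(f)\,2^{|f|}\le(1+11q)^{n/2}\le2^{8qn},
\end{equation}
because $11/(2\ln2)<8$. Markov's inequality completes the proof.
\end{proof}

\begin{proposition}\label{prop:converse}
With the choices in \eqref{eq:choice}, every $(n,K,\varepsilon)$ protocol for secret key agreement over $\mc{M}_g$ satisfies
\begin{equation}\label{eq:sc}
1-\varepsilon\le2^{-qn}+\frac{2^{9q\ell n}}{K}.
\end{equation}
In particular, $\widetilde P(\mc{M}_g)\le9q\ell$.
\end{proposition}

\begin{proof}
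We return to the original protocol, without transposition. Write its final state, shields included, as $\omega=\sum_f\omega_f$, according to the flags. Let $\omega'=\sum_f\omega'_f$ be the final state when every payment is replaced by $\sigma^{\otimes\ell}$. Then $\omega'$ is separable. Since $g\le2^\ell\sigma^{\otimes\ell}$ and all maps are completely positive,
\begin{equation}
\omega_f\le2^{\ell|f|}\,\omega'_f .
\end{equation}
Let $\Pi$ be the privacy test of the target state. Splitting the sum at $|f|=9qn$, we find that
\begin{equation}
1-\varepsilon\le\Tr\Pi\omega\le\Pr\{|f|>9qn\}+2^{9q\ell n}\Tr\Pi\omega' .
\end{equation}
Proposition~\ref{prop:count} and fact (i) give \eqref{eq:sc}.
\end{proof}

\subsection{Application to the potential secret-key-agreement capacity}

\begin{theorem}\label{thm:key}
Let $\mc{N}$ be a finite-dimensional entangling bidirectional channel. There is a sequence of completely PPT-preserving bidirectional channels $\mc{M}$, with local dimensions $D\to\infty$, such that
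\begin{align}
\widetilde P(\mc{M})&=O\!\left(\frac{\log\log D}{\log D}\right),\\
P(\mc{N}\otimes\mc{M})&=\Omega\!\left(\frac{\log D}{(\log\log D)^2}\right).
\end{align}
The implied constants depend only on $\mc{N}$. In particular, $P_{\pot}(\mc{N})=\infty$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:test} to the Choi state $\rho_0$ of $\mc{N}$. Let $\ell\coloneqq\lceil q^{-1/2}\rceil$, and let $\mc{M}\coloneqq\mc{M}_g$ with the choices in \eqref{eq:choice}. This channel is completely PPT-preserving because $g$ is PPT. Since $\ell\le2q^{-1/2}$, Proposition~\ref{prop:converse} gives
\begin{equation}\label{eq:small}
\widetilde P(\mc{M})\le9q\ell\le36/\ell .
\end{equation}

With $\mc{N}\otimes\mc{M}$, Alice and Bob use $\mc{N}$ in every call to make one copy of $\rho_0$. Whenever they have collected $m$ copies, they submit these to $\mc{M}$ in the next call. In the other calls they give $\mc{M}$ a fixed product input and ignore its output. The submissions are accepted independently, each with probability at least $1-q$. Given the flags, the payments are independent copies of $g$, uncorrelated with the rest of the protocol. For large $m$, we have $q\le1/2$ and $h_2(p)+p\le1/2$, so Lemma~\ref{lem:state} gives
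\begin{equation}\label{eq:large}
P(\mc{N}\otimes\mc{M})\ge\frac{(1-q)\,\ell\,(1-h_2(p)-p)}{m}\ge\frac{\ell}{4m}.
\end{equation}

Each party's input to $\mc{M}$ has dimension $2^{O(m)}$, and each output has dimension $2(2\ell^2)^\ell$. As $\log\ell=\Theta(m)$, we get $\log D=\Theta(\ell m)$ and $\log\log D=\Theta(m)$. The theorem follows from \eqref{eq:small} and \eqref{eq:large}.
\end{proof}

\begin{remark}
Two teleportations simulate $\mc{N}\otimes\mc{M}$, so its capacity is $O(\log D)$. The growth in Theorem~\ref{thm:key} is thus optimal up to the factor $(\log\log D)^2$.
\end{remark}

\begin{remark}
The partner can be taken to be a measurement with a public outcome, like the relay in measurement-device-independent key distribution \cite{LCQ12}. Let it take one further input from each party. After an acceptance, it performs a Bell measurement on each such input and the corresponding share of $g$, and announces the outcomes. Clearly $\mc{M}_g$ simulates this measurement with LOCC. Conversely, the parties recover $g$ from it by inputting halves of local maximally entangled states and applying the teleportation corrections. The two channels therefore have the same capacities, alone and together with $\mc{N}$.
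\end{remark}

We now draw three consequences.

\begin{corollary}[Zero or infinity]
Let $\mc{N}$ be a finite-dimensional bipartite state or point-to-point channel. Then $P_{\pot}(\mc{N})=0$ if $\mc{N}$ is separable or entanglement-breaking, respectively, and $P_{\pot}(\mc{N})=\infty$ otherwise.
\end{corollary}

\begin{proof}
Separable states and entanglement-breaking channels can be implemented by LOCC. In the other cases, $\mc{N}$ is entangling.
\end{proof}

\begin{corollary}[Activation and locking]
Let $\varepsilon,L>0$. There are two interactions, each with key capacity at most $\varepsilon$, whose tensor product has key capacity at least $L$. There is also an interaction whose key capacity falls from at least $L$ to at most $\varepsilon$ when one output qubit is dephased in every use.
\end{corollary}

\begin{proof}
For the first claim, apply Theorem~\ref{thm:key} to a source that delivers a heralded ebit with probability $\min\{\varepsilon,1\}$. For the second, let $\mc{N}$ be a noiseless qubit channel and consider $\mc{N}\otimes\mc{M}$. Dephasing the output of $\mc{N}$ turns it into a classical channel, which is free.
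\end{proof}

\bigskip
One may also take for $\mc{N}$ the entangled state of \cite{OAI26}, which has no distillable key under the protocols specified there.

\begin{corollary}[Subadditive bounds]\label{cor:bounds}
Let $F$ be a function on bidirectional channels with $F\ge P$ and $F(\mc{N}\otimes\mc{M})\le F(\mc{N})+F(\mc{M})$ for all $\mc{N},\mc{M}$. Suppose that $F$ is finite on at least one entangling channel. Then there is a sequence of channels with $\widetilde P(\mc{M})\to0$ and $F(\mc{M})=\Omega(\log D/(\log\log D)^2)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:key} to that entangling channel $\mc{N}$, and use $F(\mc{M})\ge P(\mc{N}\otimes\mc{M})-F(\mc{N})$.
\end{proof}

\bigskip
The amortized version of any entanglement measure is subadditive, since $\mc{N}\otimes\mc{M}$ can be applied one factor at a time. Corollary~\ref{cor:bounds} thus covers $E^{2\to2}_{\max}$, which equals its amortized version \cite{DBW17}. It also covers the bounds from amortized relative entropy of entanglement and amortized squashed entanglement.

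\section{Entanglement distillation from a pair of bipartite interactions}\label{sec:ent}

In this section, we determine $Q_{\pot}(\mc{N})$ for every bidirectional channel. The answer is finite because ebits, unlike the key states above, can always be reinvested.

\subsection{Marginal conversion cost}

For a state $\tau$ of $k$ pairs, let $\bar\tau$ be the average of its $k$ single-pair marginals. We judge conversions by $\bar\tau$, as in the study of marginal and catalytic transformations \cite{FLTP23,GKS24}.

\begin{definition}[Marginal conversion cost]\label{def:cost}
Let $\rho$ and $\theta$ be bipartite states and $\delta>0$. Define $C_\delta(\rho\to\theta)$ as the infimum of $a/k$ over all integers $a\ge0$, $k\ge1$ and LOCC channels that take $\rho^{\ot k}\ot\Phi^{\ot a}$ to a state $\tau$ of $k$ pairs with $\frac12\Vert\bar\tau-\theta\Vert_1\le\delta$. For a bidirectional channel, set
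\begin{equation}
C(\mc{N})\coloneqq\sup_{\rho_{L_AA'B'L_B}}\ \sup_{\delta>0}\ C_\delta\big(\rho\to\mc{N}(\rho)\big),
\end{equation}
where Alice holds $L_A$ and Bob holds $L_B$, both of arbitrary finite dimension.
\end{definition}

Teleporting $A'$ to Bob and $A$ back shows that $C(\mc{N})\le\lceil\log|A'|\rceil+\lceil\log|A|\rceil$.

The following lemma says that borrowed ebits are worth only their face value. Its second half is the recycling argument of \cite{BHLS03}.

\begin{lemma}\label{lem:loan}
Suppose that an LOCC protocol with $n\ge1$ calls of $\mc{M}$ and $a$ initial ebits produces a state with coherent information $J$. Then $Q(\mc{M})\ge(J-a)/n$.
\end{lemma}

\begin{proof}
We may assume that $J>a$. Fix $0<\delta<J-a$. Run the protocol $s$ times and apply fact (ii). This turns $sa$ ebits and $sn$ calls into $b\coloneqq\lfloor s(J-\delta)\rfloor$ ebits, with error $\varepsilon_s\to0$. Call this procedure a cycle.

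For large $s$, we have $b\ge sa+2$ and $\varepsilon_s\le1/2$. Replace the initial ebits of a cycle by the separable state of fact (iii). The output then has fidelity at least $2^{-sa-1}>2^{-b}$ with $\Phi^{\otimes b}$, and so it is distillable. Hence $Q(\mc{M})>0$.

It follows that $O(s)$ calls suffice to generate the first $sa$ ebits with vanishing error. Now run $j$ cycles, each starting from $sa$ of the ebits returned by the previous one. This gives at least $j(b-sa)$ ebits from $jsn+O(s)$ calls, with error at most $j\varepsilon_s+o(1)$. Let $s\to\infty$, then $j\to\infty$, and then $\delta\to0$.
\end{proof}

\subsection{Application to the potential quantum capacity}

\begin{theorem}\label{thm:ent}
For every finite-dimensional bidirectional channel $\mc{N}$,
\begin{equation}
Q_{\pot}(\mc{N})=C(\mc{N}).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix $\mc{M}$. Call a state $\theta$ \emph{$t$-reachable} if, for every $\delta>0$, there are $k$ and an LOCC protocol that calls $\mc{M}$ $kt$ times, consumes at most $k(tC(\mc{N})+\delta)$ ebits, and outputs $k$ pairs with average marginal within $\delta$ of $\theta$. We claim that the state after $t$ calls in any protocol for $\mc{N}\otimes\mc{M}$ is $t$-reachable.

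The initial separable state is $0$-reachable. Applying an LOCC channel or $\mc{M}$ to each of the $k$ pairs acts on their average marginal in the same way. It remains to reproduce the action of $\mc{N}$ on a $t$-reachable state $\theta$, at a cost per pair arbitrarily close to $C(\mc{N})$.

Choose a conversion $\theta\to\mc{N}(\theta)$ on $k'$ copies, with error at most $\delta/2$ and cost per copy at most $C(\mc{N})+\delta/2$. Next, choose a protocol that reaches $\theta$ with parameter $\delta/(2k')$. Permute its $k$ outputs at random, so that each has the same marginal $\theta'$, and run it $k'$ times independently. For each $i$, the $i$th outputs of the $k'$ runs are in the state $\theta'^{\otimes k'}$, which is within $\delta/2$ of $\theta^{\otimes k'}$. Apply the conversion to each of these $k$ groups. The output marginal of a group depends only on its input marginal. The $kk'$ outputs therefore have average marginal within $\delta$ of $\mc{N}(\theta)$, and the total cost per pair is at most $(t+1)C(\mc{N})+\delta$. This proves the claim.

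Let $\omega$ be the final state of an $(n,K,\varepsilon)$ protocol for $\mc{N}\otimes\mc{M}$, and let $\tau$ be a state of $k$ pairs that reaches it with parameter $\delta$. Strong subadditivity and concavity of the conditional entropy give
\begin{equation}
S(A^k|B^k)_\tau\le\sum_iS(A_i|B_i)_\tau\le k\,S(A|B)_{\bar\tau}.
\end{equation}
We apply Lemma~\ref{lem:loan} and let $\delta\to0$, obtaining
\begin{equation}
Q(\mc{M})\ge\tfrac1nI(A\rangle B)_\omega-C(\mc{N}).
\end{equation}
By continuity of the conditional entropy \cite{Win16}, $I(A\rangle B)_\omega\ge(1-2\sqrt\varepsilon)\log K-2$. Hence $Q(\mc{M})\ge Q(\mc{N}\otimes\mc{M})-C(\mc{N})$.

\emph{Lower bound.} Clearly $Q_{\pot}(\mc{N})\ge0$. So fix $\rho$, put $\theta\coloneqq\mc{N}(\rho)$, and suppose that $C_{2\delta}(\rho\to\theta)>0$ for all small $\delta$. Let $\lambda$ be an integer such that Bob's part of $\theta$ fits into $\lambda$ qubits. We construct a channel $\mc{M}$ that hands out copies of $\rho$ and pays $\lambda$ ebits for each copy of $\theta$.

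The input of $\mc{M}$ consists of $m$ pairs of the same dimensions as $\theta$. The channel selects $s$ of them uniformly at random and measures these with informationally complete local measurements. It accepts if the empirical distribution of the outcomes is within $\eta$, in $\ell_1$ norm, of the outcome distribution of $\theta$. It outputs the flag to both parties, together with a fresh state $\rho^{\otimes m}$. It also outputs $\lambda m$ ebits if it accepts, and a fixed product state otherwise.

For an arbitrary input, let $\alpha$ be the acceptance probability. Let $\xi$ be the average marginal of the unmeasured pairs in the accepting branch, with trace $\alpha$. We can choose $\eta$, $s$, and $m$ such that $s/m\le\delta/2$, the state $\theta^{\otimes m}$ is accepted with probability at least $1-\delta$, and, for all inputs,
\begin{equation}\label{eq:sampling}
\tfrac12\Vert\xi-\alpha\theta\Vert_1\le\delta/2 .
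\end{equation}
To see this, imagine that all $m$ pairs are measured. For any fixed string of outcomes, the expected $\ell_1$ distance between the empirical distributions on the sample and on its complement tends to zero as $s\to\infty$, uniformly in the string and in $m\ge2s$. The outcome distribution of $\xi$ is thus within $\eta+o(1)$ of that of $\alpha\theta$. An informationally complete measurement has a bounded linear left inverse, so \eqref{eq:sampling} holds for small $\eta$ and large $s$. The law of large numbers gives the acceptance of $\theta^{\otimes m}$.

With $\mc{N}^{\otimes m}\otimes\mc{M}$, the parties receive $\rho^{\otimes m}$ in one call, turn it into $\theta^{\otimes m}$ in the next, and submit it in the third. These steps overlap in successive calls, so
\begin{equation}\label{eq:joint}
Q(\mc{N}^{\otimes m}\otimes\mc{M})\ge(1-\delta)\lambda m .
\end{equation}

Now consider a protocol that produces $b$ ebits, with error $\varepsilon$, from $n$ calls of $\mc{M}$ alone. Alice and Bob can simulate it by LOCC from $\rho^{\otimes mn}$ and $\lambda mn$ ebits, while filling a store with $mn$ pairs. At each call, they perform the test themselves and give the flag and $m$ copies of $\rho$ to the protocol. They then spend $\lambda m$ ebits, as follows.
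\begin{itemize}
\item If the test accepts, they give the ebits to the protocol. They store the $m-s$ unmeasured pairs and $s$ pairs in a fixed product state.
\item If the test rejects, they give the protocol the fixed product state. They use the ebits to prepare $\theta^{\otimes m}$ by teleportation, and they store it.
\end{itemize}
Stored pairs are never touched again. By \eqref{eq:sampling} and $s/m\le\delta/2$, their average marginal is within $\delta$ of $\theta$. The simulation is exact, so it also returns the $b$ ebits.

Repeat this simulation $j$ times, using the returned ebits in the next repetition and dropping any surplus. The combined store has average marginal within $\delta+j\varepsilon$ of $\theta$. The number of fresh ebits per stored pair is at most $\max\{0,\lambda-b/(mn)\}+\lambda/j$. Let $\varepsilon\to0$ and $b/n\to Q(\mc{M})$, and then let $j\to\infty$. We conclude that
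\begin{equation}
C_{2\delta}(\rho\to\theta)\le\max\{0,\lambda-Q(\mc{M})/m\}.
\end{equation}
The left-hand side is positive. Together with \eqref{eq:joint}, this gives
\begin{equation}
Q(\mc{N}^{\otimes m}\otimes\mc{M})-Q(\mc{M})\ge m\left[C_{2\delta}(\rho\to\theta)-\delta\lambda\right].
\end{equation}
Adding the copies of $\mc{N}$ one at a time shows that the left-hand side is at most $mQ_{\pot}(\mc{N})$. Finally, let $\delta\to0$ and take the supremum over $\rho$.
\end{proof}

\begin{corollary}
An interaction $\mc{N}$ satisfies $Q(\mc{N}\otimes\mc{M})=Q(\mc{N})+Q(\mc{M})$ for all $\mc{M}$ if and only if $Q(\mc{N})=C(\mc{N})$. Every entangling interaction has $Q_{\pot}(\mc{N})>0$, even if $Q(\mc{N})=0$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:ent}, because $Q$ is superadditive. For the second, take the product input that yields the Choi state $\rho_0$. Squashed entanglement is LOCC monotone, superadditive, and convex \cite{CW04}, so any conversion in Definition~\ref{def:cost} has $a\ge kE_{\sq}(\bar\tau)$. It is also continuous \cite{AF04} and positive on entangled states \cite{BCY11}. Hence $C(\mc{N})\ge E_{\sq}(\rho_0)>0$.
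\end{proof}

\begin{remark}
If $\mc{N}$ is a source of a state $\rho_0$, then the parties can keep $\rho$ and prepare $\rho_0$ independently. In this case $C(\mc{N})$ is simply the cost of preparing pairs with average marginal $\rho_0$. It lies between the squashed entanglement and the usual entanglement cost of $\rho_0$. See \cite{MB26} for recent work relating entanglement cost to marginals, which we do not use.
\end{remark}

\section{Bidirectional max-Rains information and max-relative entropy of entanglement}\label{sec:rains}

For states, the max-Rains relative entropy is at most the max-relative entropy of entanglement. In this section, we show that the corresponding inequality for bidirectional channels, conjectured in \cite{DBW17}, fails. The reason is that $R^{2\to2}_{\max}$ must treat PPT entangled inputs as free, whereas $E^{2\to2}_{\max}$ need not.

\begin{theorem}\label{thm:rains}
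There is a sequence of bidirectional channels $\mc{M}$, with local dimensions $D\to\infty$, such that
\begin{align}
E^{2\to2}_{\max}(\mc{M})&\le D^{-\Omega(1)},\\
R^{2\to2}_{\max}(\mc{M})\ge Q_{\PPT}(\mc{M})&=\Omega(\log D).
\end{align}
Moreover, there are sources $\mc{N}$ of local dimension at most $D$ with $Q(\mc{N})=0$ and $Q(\mc{N}\otimes\mc{M})=\Omega(\log D)$, although $Q(\mc{M})\le D^{-\Omega(1)}$.
\end{theorem}

\begin{proof}
Fix a PPT entangled state $\rho_0$ \cite{Hor97}, and apply Lemma~\ref{lem:test} to it. Let $\mc{M}$ be the exchange channel with payment $\Phi_K$, where $K\coloneqq\lfloor q^{-1/2}\rfloor$. Both $\log K$ and $\log D$ are $\Theta(m)$.

Take a product input with local reference systems. The test accepts with probability at most $q$. In each branch, the reference systems are left in a separable state, because the test consists of local measurements. Replace $\Phi_K$ in the accepting branch by the larger operator $K\varsigma_K$ from fact (iii). The result is a separable operator that dominates the output and has trace at most $1+qK$. Thus
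\begin{equation}
E^{2\to2}_{\max}(\mc{M})\le\log(1+\sqrt q),
\end{equation}
and \eqref{eq:dbw1} gives the same bound on $Q(\mc{M})$.

Preparing $\rho_0^{\otimes m}$ is a completely PPT-preserving operation. Submitting this state in every call shows that $Q_{\PPT}(\mc{M})\ge(1-q)\log K$, and \eqref{eq:dbw2} applies. The same rate is achievable with LOCC and the source $\mc{N}$ of $\rho_0^{\otimes m}$. This source has $Q(\mc{N})=0$, because PPT states are not distillable.
\end{proof}

\section{Discussion}\label{sec:dis}

In this work, we studied how much one bipartite interaction can add to the LOCC-assisted capacities of another. For entanglement generation, the largest increase equals the marginal conversion cost of the interaction. For secret key agreement, it is infinite whenever the interaction can create entanglement. Consequently, no function of the key capacities of two interactions that is bounded near the origin can bound their joint key capacity. Any method that determines the key capacity of general interactions must also give up subadditivity. Proposition~\ref{prop:converse} is an example of such a method: it uses the fact that the states on which the channel performs well cannot be reached from the channel's own outputs. We also found that the bidirectional max-Rains information can be far larger than the bidirectional max-relative entropy of entanglement.

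Several questions remain open. The partners in Theorems~\ref{thm:key} and~\ref{thm:rains} have small but nonzero key capacity, so we have not shown superactivation in the strict sense. They also take inputs from both parties. Our results therefore do not decide whether the distillable key of a \emph{state} can be locked, in the sense of \cite{HHHO05,CEH07}. For interactions that are separable but not implementable by LOCC \cite{BDF99}, Theorem~\ref{thm:ent} applies, but we have not determined $P_{\pot}$. Finally, $C(\mc{N})$ is an asymptotic quantity with unbounded reference systems. It would be interesting to know when it has a single-letter form, and whether it equals the entanglement cost of simulating $\mc{N}$ on unknown inputs.

\end{document}
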